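# Optimal Summary Functions for Label Shift under Unknown Feature Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching feature means recovers a shifted label distribution even when the target features carry additive zero-mean noise of unknown law. We ask whether any other summary functions do better under such noise. For arbitrary known class-conditional laws with exponential tails and affinely independent means, we determine the exact local minimax constant at almost every target prior. It is attained by linear functions together with polynomially modulated plane waves, whose frequencies are the real zeros of the clean target's characteristic function. In the Gaussian model behind Linear Discriminant Analysis (LDA), this yields a phase transition. If one class holds more than half of the target, no estimator improves on LDA moment matching. If every class holds less than half, LDA is strictly suboptimal in every direction, and the cost of not observing the target labels falls from inverse-quadratic to exponentially small in the class separation. The optimal variance jumps at the threshold.

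## 1. Introduction

### 1.1. Background

Under label shift, the class proportions change between domains and the class-conditional feature laws do not. The target proportions $q$ can then be estimated by equating the target averages of some summary functions with the corresponding mixtures of source averages (Lipton et al., 2018).

Shi et al. (2026) take the LDA projections of a deep representation as summary functions. They prove that this choice gives the best-conditioned system among normalized linear projections. They also observe, in their Section 5.4, that it tolerates zero-mean noise in the target features, because the noise averages out.

These two facts suggest a question. *If the noise law is unknown, is LDA statistically optimal, or is there more information that survives the noise?*

### 1.2. Prior Work

**Efficient label shift estimation.** Chow (2022) and Tian et al. (2023) use semiparametric theory to choose summary functions. They assume exact conditional invariance, and their nonlinear moment equations are in general biased by feature noise.

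**Unknown noise.** Identification and rates are known under structural assumptions, such as a symmetric unknown component (Bordes et al., 2006; Hunter et al., 2007) or noise with independent blocks (Gassiat et al., 2022). Blind deconvolution has long exploited the fact that spectral zeros survive convolution (Lane & Bates, 1987). An atom of mass above $1/2$ plays a related role in Cuppens' factorization theorem (Lindner et al., 2018, Theorem 3.1). Eliminating an unknown mixing law through conditionally unbiased moment functions is also an established idea (Bickel et al., 1993; Bonhomme, 2012).

**The Gap.** To our knowledge, no efficiency bound is known for label shift with unknown centered noise, even for Gaussian classes. A tangent-space calculation at one noise law does not settle the matter. At Gaussian noise it admits exponentially growing summary functions, whose variance is infinite under arbitrarily close noise laws.

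### 1.3. Our Method and Contributions

We add to the linear summaries certain oscillating functions, which we call *null waves*, whose target mean is zero whatever the noise.

(i) **Exact bound.** Linear functions and null waves give a lower bound for all estimators at every interior prior. The bound is attained at almost every prior (Theorem 4.1).

(ii) **Optimality of LDA.** LDA, computed with the target's scatter matrix, is efficient whenever the clean target's characteristic function has no real zero (Corollary 4.2).

(iii) **Majority threshold.** For Gaussian classes with a shared covariance, the efficiency of LDA is decided by whether the target has a majority class (Theorem 4.3).

## 2. Preliminaries

### 2.1. Basic setting

Let $P_1,\dots,P_K$ be the class-conditional feature laws on $\mathbb R^d$, with means $\mu_j$ and covariances $\Sigma_j$. We treat them as known, which idealizes a source sample much larger than the target sample. For $a\in\mathbb R^K$, write
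$$P_a=\sum_j a_jP_j,\qquad Aa=\sum_j a_j\mu_j,\qquad \varphi_a(t)=\int e^{it\cdot z}\,dP_a(z).$$
Priors $q$ always have positive entries. Their differences lie in $\mathbb V=\{v:\sum_jv_j=0\}$, and information matrices are inverted on $\mathbb V$. The scatter matrices at $q$ are
$$S_W=\sum_jq_j\Sigma_j,\qquad S_B=\sum_jq_j(\mu_j-Aq)(\mu_j-Aq)^\top .$$

**Assumption 2.1.** Each $P_j$ satisfies $\int e^{c|z|}dP_j<\infty$ for some $c>0$. The means are affinely independent, and $S_W\succ0$.

The assumptions of Shi et al. imply these conditions. Affine independence is necessary for identifiability. If $Aq=Aq'$, then $P_q$ convolved with a centered copy of $P_{q'}$ equals $P_{q'}$ convolved with a centered copy of $P_q$.

### 2.2. Label Shift with Feature Noise

**Assumption 2.2.** We observe $n$ independent copies of $X=Z+\varepsilon$, where $Y\sim q$ and $Z\mid Y\sim P_Y$. The noise $\varepsilon$ is independent of $(Y,Z)$ and has an unknown centered law $\nu$.

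Thus $X\sim Q=P_q*\nu$.

### 2.3. Local Minimax Risk

Fix a loss matrix $M\succeq0$ and a point $(q,\nu)$, where $\nu$ has finite moments of all orders. Let $\mathcal U_{k,\eta}$ consist of the pairs $(q',\nu')$ with $\nu'$ centered, $|q'-q|\le\eta$ and $W_k(\nu',\nu)\le\eta$. Here $W_k$ is the Wasserstein distance of order $k\ge2$. Define
$$R_n(k,\eta)=\inf_{\hat q}\ \sup_{(q',\nu')\in\mathcal U_{k,\eta}} n\,\mathbb E\big[(\hat q-q')^\top M(\hat q-q')\big],$$
where the infimum runs over all estimators whose entries sum to one. If $p$ is the source prior, $M=\operatorname{diag}(p)^{-2}$ gives the squared error of the importance weights.

## 3. Moment Matching with Null Waves

### 3.1. Summary Functions That Survive the Noise

A **null wave** at $q$ is a function $h(x)=\pi(x)e^{it\cdot x}$, with $t\in\mathbb R^d$ and $\pi$ a complex polynomial, such that
$$\mathbb E_{Z\sim P_q}\,h(Z+x)=0\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$
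If $\pi\ne0$, the top-degree terms in (1) force $\varphi_q(t)=0$. Conversely, every real zero of $\varphi_q$ gives a null wave with $\pi=1$.

Let $\mathcal H_q$ be the real span of the coordinates of $x-Aq$ and the real and imaginary parts of all null waves. Conditioning on $\varepsilon$ gives
$$\int h\,d(P_q*\nu')=0,\qquad h\in\mathcal H_q, \tag{2}$$
for every centered $\nu'$ with enough moments.

### 3.2. Information in the Moment Equations

For $v\in\mathbb V$, the score with the noise held fixed is $s_v=\mathbb E[v_Y/q_Y\mid X]$. Put
$$J_\nu(h;v)=2\int h\,d(P_v*\nu)-\int h^2\,d(P_q*\nu),\qquad v^\top\mathcal I(q,\nu)v=\sup_{h\in\mathcal H_q}J_\nu(h;v). \tag{3}$$
The supremum is the squared norm of the projection of $s_v$ onto the closure of $\mathcal H_q$ in $L^2(Q)$. Set $V=\mathcal I^{-1}$.

The projection onto the linear functions alone is $\theta_v\cdot(x-Aq)$, where
$$\theta_v=C^{-1}Av,\qquad C=\operatorname{Cov}(X)=S_W+\operatorname{Cov}(\nu)+S_B .$$
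The best asymptotic covariance for mean matching is therefore
$$V_{\rm LDA}=(A^\top C^{-1}A)^{-1}\succeq V .$$

Since $S_B$ has range $A\mathbb V$, the vectors $\theta_v$ span $(S_W+\operatorname{Cov}\nu)^{-1}A\mathbb V$. This is the LDA subspace of the noisy target. It equals the source LDA subspace when, for example, the classes share a covariance and the noise covariance is proportional to it.

### 3.3. One-Step Estimation

Call $q$ **regular** if every null wave at $q$ extends to a family of null waves at nearby priors $q'$, with bounded degree and with frequency and coefficients smooth in $q'$.

At a regular prior, choose finitely many real or imaginary parts of null waves. Stack their extensions with $x-Aq'$ into a vector $h_{q'}$, defined for $q'$ in a closed ball $U$ around $q$. Algorithm 1 is the one-step generalized method of moments (Hansen, 1982) for this vector. Bars denote target averages.

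**Algorithm 1** (Null-wave moment matching)

**Require:** target sample, family $(h_{q'})_{q'\in U}$, clipping level $\kappa$.

1. Match means: $\tilde q=\arg\min_{q'\in U}|Aq'-\bar X|$.
2. Compute $\hat\Omega=\overline{h_{\tilde q}h_{\tilde q}^\top}$ and $\hat G=-\overline{\partial_qh_{\tilde q}}$, differentiating along $\mathbb V$.
3. Set $\hat L=(\hat G^\top\hat\Omega^{-1}\hat G)^{-1}\hat G^\top\hat\Omega^{-1}$. Replace it by $0$ if it is undefined or its norm exceeds $\kappa$.

**Ensure:** $\hat q=\tilde q+\hat L\,\overline{h_{\tilde q}}$.

## 4. Theoretical results

Assumptions 2.1 and 2.2 are in force throughout. Proofs are in Appendix A.

### 4.1. The Exact Efficiency Bound

**Theorem 4.1.** *Let $\nu$ be centered with finite moments of all orders.*

*(a) For every $q$, every $k\ge2$ and every $\eta>0$,*
$$\liminf_{n\to\infty}R_n(k,\eta)\ge\operatorname{tr}(MV).$$

*(b) Let $q$ be regular and $\gamma>0$. There are $k$, $\eta$ and inputs to Algorithm 1 for which*
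$$\limsup_{n\to\infty}\ \sup_{\mathcal U_{k,\eta}}n\,\mathbb E\big[(\hat q-q')^\top M(\hat q-q')\big]\le\operatorname{tr}(MV)+\gamma .$$

*(c) Lebesgue-almost every prior is regular.*

So $\operatorname{tr}(MV)$ is the exact local minimax constant outside a null set of priors, and this null set does not depend on the noise. Neither the features nor the noise need have a density.

### 4.2. LDA optimality

**Corollary 4.2.** *Let $\varphi_\nu$ be the characteristic function of the noise.*

*(a) If $\varphi_q$ has no real zero, then $q$ is regular and $V=V_{\rm LDA}$.*

*(b) If $V=V_{\rm LDA}$, then $\varphi_v(t)=-i\,\theta_v\cdot\nabla\varphi_q(t)$ for all $v\in\mathbb V$, at every real zero $t$ of $\varphi_q$ with $\varphi_\nu(t)\neq0$.*

*(c) For two Gaussian classes and zero-free $\varphi_\nu$, we have $V=V_{\rm LDA}$ if and only if no $t\in\mathbb R^d$ satisfies*
$$t\cdot(\mu_1-\mu_2)\in(2\mathbb Z+1)\pi,\qquad t^\top(\Sigma_1-\Sigma_2)t=2\log(q_1/q_2).$$

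For instance, LDA is efficient in (c) when $q_1>q_2$ and $\Sigma_1\preceq\Sigma_2$.

### 4.3. The Majority Threshold

For Gaussian classes with a shared covariance, $\varphi_q(t)=0$ says that the complex numbers $q_je^{it\cdot\mu_j}$ are the sides of a closed polygon. Such a polygon exists exactly when no side is longer than all the others combined.

Let $V_0=\operatorname{diag}(q)-qq^\top$, the covariance obtained by counting observed target labels.

**Theorem 4.3.** *Let $P_j=N(\mu_j,\Sigma)$ and $\nu=N(0,\Gamma)$ with $\Gamma\succeq0$, and write $\Sigma+\Gamma=\sigma^2\Xi$. A prior is regular whenever no set of classes has total mass exactly $1/2$. Moreover:*

*(a) If $\max_jq_j>1/2$, then*
$$V=V_{\rm LDA}=V_0+\sigma^2(A^\top\Xi^{-1}A)^{-1}.$$

*(b) On every compact set of priors with $\max_jq_j\le1/2$, there is $c>0$ such that $V\preceq V_{\rm LDA}-c\,\mathrm{Id}$.*

*(c) Let $\ell$ be the length, in the norm $(x^\top\Xi^{-1}x)^{1/2}$, of a shortest nonzero vector in the lattice generated by the $\mu_j-\mu_1$. If $\max_jq_j\le1/2$ and $\sigma\to0$ with $q$, $\Xi$ and the means fixed, then*
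$$V=V_0+O\big(e^{-c/\sigma^2}\big)\qquad\text{for every }c<\ell^2/8 .$$

The gap in (b) does not close as $\max_jq_j\uparrow1/2$. For $K\ge3$, the optimal variance therefore jumps when a class acquires a majority.

Part (a) applies even if $\Gamma=0$ and the classes are almost perfectly separated. The possibility of faint noise with polynomial tails is enough to make mean matching optimal.

## 5. A Closed-Form Example

We report an exact calculation in place of experiments. Take three equally likely Gaussian classes in $\mathbb R^2\cong\mathbb C$, with means $\mu_j=\Delta\omega^j/\sqrt3$, where $\omega=e^{2\pi i/3}$. The means are at mutual distance $\Delta$. Let $X=\mu_Y+\xi$ with $\xi\sim N(0,\sigma^2\mathrm{Id})$.

There are three frequencies $t_1,t_2,t_3$, of length $4\pi/(3\Delta)$ and at angles of $120^\circ$, with $e^{it_l\cdot(\mu_j-\mu_3)}=\omega^j$. All are zeros of $\varphi_q$. With $s=\sigma^2|t_1|^2$, define
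$$a_1(x)=\frac{\sqrt3\,x}{\Delta},\qquad a_2(x)=\frac{e^{s/2}}3\sum_{l=1}^3e^{it_l\cdot(x-\mu_3)} .$$
Both have conditional mean $\omega^Y$ given $Y$. Their errors are uncorrelated because $\mathbb E\,\omega^Y=0$, and the mean squared errors are
$$\alpha=6\sigma^2/\Delta^2,\qquad \beta=(e^{s}+2e^{-s/2})/3-1 .$$
Since $|\sum_jv_j\omega^j|^2=\frac32|v|^2$ on $\mathbb V$, the best weighted average of $a_1$ and $a_2$ gives
$$\operatorname{tr}V_0=\tfrac23,\qquad \operatorname{tr}V_{\rm LDA}=\tfrac23(1+\alpha),\qquad \operatorname{tr}V\le\tfrac23\Big(1+\frac{\alpha\beta}{\alpha+\beta}\Big).$$

*Table 1.* Excess asymptotic mean squared error relative to observing the target labels.

| $\Delta/\sigma$ | 3 | 4 | 6 | 8 |
|---|---|---|---|---|
| LDA | 66.7% | 37.5% | 16.7% | 9.4% |
| LDA with three null waves | 47.0% | 19.0% | 4.7% | 1.6% |

## 6. Conclusions

Under unknown centered noise, the usable information about the target prior lies in the mean and at the real zeros of the characteristic function. In the Gaussian LDA model, a majority class removes these zeros and leaves only the mean.

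The results are asymptotic, with $d$ and $K$ fixed and the class-conditional laws known. The estimator is local, since its waves are chosen for a neighborhood of $(q,\nu)$. We have not determined the exact constant for a source sample of size comparable to $n$, or at non-regular priors.

## A. Technical Proofs

For the lower bound, we give the noise a faint polynomial tail. This restricts influence functions to polynomial growth, and spectral synthesis then reduces them to $\mathcal H_q$. The upper bound is a one-step expansion, and Sard's theorem supplies the smooth families it needs.

Write $\langle x\rangle=1+|x|$ and $\hat u(t)=\int e^{it\cdot x}u(x)\,dx$. A density $f$ is *rapidly decaying* if $\sup_x\langle x\rangle^Nf(x)<\infty$ for every $N$.

### A.1. Spectral Synthesis

We use the following classical result (Whitney, 1948; module form in Malgrange, 1966, Chapter II). Its application to tempered solutions of convolution equations is also classical. We prove the weighted version we need.

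**Whitney's spectral theorem.** *Let $\mathcal M$ be a $C^r(\mathbb R^d;\mathbb R)$-submodule of $C^r(\mathbb R^d;\mathbb R^2)$. Suppose that at each point, the order-$r$ Taylor polynomial of $F\in C^r(\mathbb R^d;\mathbb R^2)$ equals that of some element of $\mathcal M$. Then $F$ is a limit of elements of $\mathcal M$, in $C^r$ on compact sets.*

**Lemma A.1.** *Let $f$ be a rapidly decaying density. Let $\psi\in L^2(f)$ satisfy $\int h\psi f=0$ for every null wave $h$ at $q$, and put $u=\psi f$.*

*(i) For all $t$ and $r$, the order-$r$ Taylor polynomial of $\hat u$ at $t$ equals that of $\varphi_qg$ for some polynomial $g$.*

*(ii) If $h_0\in L^2(\langle x\rangle^{-N}dx)$ for some $N$ and satisfies (1) for almost every $x$, then $\int h_0u=0$.*

*Consequently, every such $h_0$ lies in the $L^2(f)$-closure of the span of the null waves.*

*Proof.* The function $u$ belongs to $L^2(\langle x\rangle^{N'}dx)$ for every $N'$, so $\hat u$ is smooth.

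(i) The linear functionals on order-$r$ Taylor polynomials at $t$ are $F\mapsto\pi(-i\partial)F(t)$, with $\deg\pi\le r$. Suppose one of them annihilates all multiples of $\varphi_q$. Applying it to $s\mapsto\varphi_q(s)e^{is\cdot x}$ shows that $\pi(x)e^{it\cdot x}$ satisfies (1). Hence
$$\pi(-i\partial)\hat u(t)=\int\pi(x)e^{it\cdot x}u(x)\,dx=0.$$
Finite-dimensional duality gives (i).

(ii) Take $r\ge N$. By (i) and Whitney's theorem with $\mathcal M=\varphi_q\,C^r(\mathbb R^d;\mathbb C)$, there are $g_l$ with $\varphi_qg_l\to\hat u$ in $C^r$ on compact sets. By mollification we may take the $g_l$ smooth.

Let $\chi$ be a Schwartz function with $\int\chi=1$ and compactly supported $\hat\chi$, and set $\chi_a(x)=a^{-d}\chi(x/a)$. Define Schwartz functions $w_l$ by $\hat w_l=\hat\chi_ag_l$. By Plancherel's theorem, $P_q*w_l\to\chi_a*u$ in $L^2(\langle x\rangle^Ndx)$.

Since $P_q*|w_l|$ decays rapidly, Fubini's theorem gives
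$$\int h_0\,(P_q*w_l)=\int w_l(x)\,\mathbb E\,h_0(Z+x)\,dx=0 .$$
Thus $\int h_0\,(\chi_a*u)=0$. As $a\to0$, $\chi_a*u\to u$ in $L^2(\langle x\rangle^Ndx)$, which proves (ii). The last assertion follows from the Hahn–Banach theorem. ∎

### A.2. Proof of Theorem 4.1(a)

*Smoothing.* Let $\nu_\tau=\nu*N(0,\tau^2\mathrm{Id})$. Gaussian smoothing $h\mapsto h_\tau$ maps $\mathcal H_q$ into itself, and Jensen's inequality gives $J_{\nu_\tau}(h;v)\le J_\nu(h_\tau;v)$. Hence
$$\mathcal I(q,\nu_\tau)\preceq\mathcal I(q,\nu). \tag{4}$$
The law $P_q*\nu_\tau$ has a rapidly decaying density $f$, because $Q$ has all moments.

*Adding a tail.* Let $\rho$ have density proportional to $\langle x\rangle^{-N}$ with $N=k+d+1$. Put
$$\nu'=(1-\delta)\nu_\tau+\delta\rho,\qquad Q'=P_q*\nu' .$$
Then $\nu'$ is centered, and $Q'$ has density at least $c\langle x\rangle^{-N}$ for some $c>0$. Coupling the common parts of two laws gives
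$$W_k^k(\nu_1,\nu_2)\le2^{k-1}\int|x|^k\,d|\nu_1-\nu_2|. \tag{5}$$
So $W_k(\nu',\nu)<\eta$ for all small $\tau,\delta>0$.

*Nuisance scores.* Work under $(q,\nu')$, and write $s'_v$ for the corresponding score. Let $\mathcal B$ be the space of bounded functions $b$ with $\int b\,d\nu'=0$ and $\int xb\,d\nu'=0$. Put $Tb=\mathbb E[b(\varepsilon)\mid X]$. Let $\mathcal O$ be the orthogonal complement of $T\mathcal B$ among the mean-zero functions in $L^2(Q')$, with projection $\Pi$.

For $h\in\mathcal O$, the function $m_h(x)=\mathbb E\,h(Z+x)$ is orthogonal to $\mathcal B$ in $L^2(\nu')$. A dense subspace meets any closed subspace of finite codimension densely, so $\mathcal B$ is dense in the orthogonal complement of the affine functions. Thus $m_h$ is affine almost everywhere. It has mean zero, so $m_h(x)=\theta\cdot x$ for some $\theta$.

Now $h_0=h-\theta\cdot(x-Aq)$ satisfies (1) almost everywhere and lies in $L^2(Q')\subset L^2(\langle x\rangle^{-N}dx)$. By Lemma A.1, and after taking real parts, $h$ lies in the $L^2(f)$-closure of $\mathcal H_q$.

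The functional $J$ is linear in the noise law, and completing the square gives $J_\rho(h;v)\le\sum_jv_j^2/q_j$. With (4), we obtain
$$\|\Pi s'_v\|^2=\sup_{h\in\mathcal O}\big\{(1-\delta)J_{\nu_\tau}(h;v)+\delta J_\rho(h;v)\big\}\le v^\top\mathcal I(q,\nu)v+\delta\sum_j\frac{v_j^2}{q_j}. \tag{6}$$

*A parametric submodel.* By choosing approximants on a basis of $\mathbb V$, we find a linear map $v\mapsto b_v\in\mathcal B$ such that $s'_v+Tb_v$ is as close as we wish to $\Pi s'_v$, uniformly over unit $v$.

For small $v$, the pair $(q+v,(1+b_v)\nu')$ belongs to $\mathcal U_{k,\eta}$ by (5). The density of its observation law relative to $Q'$ is
$$\mathbb E\big[(1+v_Y/q_Y)(1+b_v(\varepsilon))\mid X\big].$$
This is a quadratic polynomial in $v$ with bounded coefficients. Its Fisher information is therefore continuous near $0$, and its value $\mathcal F$ at $0$ satisfies $v^\top\mathcal Fv=\|s'_v+Tb_v\|^2$.

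Place a smooth prior on a small ball of $v$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes error matrix below by $(n\bar{\mathcal F}+\mathcal F_{\rm prior})^{-1}$, where $\bar{\mathcal F}$ is the prior average of the information. Letting $n\to\infty$ and then shrinking the ball gives
$$\liminf_nR_n(k,\eta)\ge\operatorname{tr}(M\mathcal F^{-1}).$$
Finally, let the approximation error tend to zero, apply (6), and let $\delta\to0$. ∎

### A.3. Proof of Theorem 4.1(b)

*Choice of summary functions.* For a finite vector $h_q$ as in Section 3.3, with entries linearly independent in $L^2(Q)$, set
$$\Omega=\int h_qh_q^\top dQ,\qquad Gv=\int h_q\,d(P_v*\nu),\qquad V_h=(G^\top\Omega^{-1}G)^{-1}.$$
Then $v^\top V_h^{-1}v$ is the squared norm of the projection of $s_v$ onto the span of those entries. Since $\mathbb V$ is finite-dimensional, (3) lets us choose $h_q$ with $\operatorname{tr}(MV_h)\le\operatorname{tr}(MV)+\gamma/2$.

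Put $L=V_hG^\top\Omega^{-1}$, so that $LG=\mathrm{Id}$ and $L\Omega L^\top=V_h$. Take $\kappa>\|L\|$. Regularity provides the family $h_{q'}$ on a ball $U$. This family and its first two derivatives in $q'$ are bounded by a constant times $\langle x\rangle^D$, for some $D\ge1$. Take $k=16D$, and take $\eta$ smaller than the radius of $U$.

*Expansion.* Let the truth be $(q',\nu')\in\mathcal U_{k,\eta}$, and define $G',\Omega'$ from $h_{q'}$ and $(q',\nu')$ as above. All bounds below are uniform on $\mathcal U_{k,\eta}$.

Projection onto a convex set is a contraction, so $|A(\tilde q-q')|\le|\bar X-Aq'|$. The usual moment bound for centered averages gives
$$\|\tilde q-q'\|_{L^{16}}=O(n^{-1/2}),\qquad \|\overline{h_{q'}}\|_{L^4}=O(n^{-1/2}).$$
Differentiating (2) in the prior gives $\mathbb E\,\partial_qh_{q'}(X)=-G'$. Hence $\|\overline{\partial_qh_{q'}}+G'\|_{L^8}=O(n^{-1/2})$. By Taylor's theorem and Hölder's inequality,
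$$\overline{h_{\tilde q}}=\overline{h_{q'}}-G'(\tilde q-q')+r_n,\qquad\|r_n\|_{L^4}=O(n^{-1}).$$
Therefore
$$\hat q-q'=L\,\overline{h_{q'}}+(\hat L-L)\overline{h_{q'}}+(\mathrm{Id}-\hat LG')(\tilde q-q')+\hat Lr_n . \tag{7}$$

*Removing the error terms.* Convergence in $W_k$ implies convergence of the integrals of continuous functions with growth of order at most $k$. So $(G',\Omega')\to(G,\Omega)$ uniformly as $\eta\to0$. By Chebyshev's inequality and the derivative bounds, $(\hat G,\hat\Omega)-(G',\Omega')\to0$ in probability, uniformly. Since $\hat L$ is bounded,
$$\lim_{\eta\to0}\limsup_n\sup_{\mathcal U_{k,\eta}}\big(\|\hat L-L\|_{L^4}+\|\mathrm{Id}-\hat LG'\|_{L^4}\big)=0 .$$
After multiplication by $\sqrt n$, the last three terms of (7) vanish in $L^2$ in the same iterated limit. The first is centered with covariance $L\Omega'L^\top\to V_h$. A sufficiently small $\eta$ gives the claim. ∎

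### A.4. Proof of Theorem 4.1(c)

Fix $D$. Let $\mathcal S_D$ be the set of triples $(q,t,\pi)$ with $\deg\pi\le D$ for which $\pi(x)e^{it\cdot x}$ is a null wave at $q$. It is defined by the vanishing of the coefficients of the polynomial
$$x\mapsto\sum_jq_j\int\pi(z+x)e^{it\cdot z}\,dP_j(z).$$
By Assumption 2.1, these coefficients are real analytic in $(q,t,\pi)$.

A real analytic set is a countable union of smooth submanifolds (Łojasiewicz, 1965). By Sard's theorem, the critical values of the projection $(q,t,\pi)\mapsto q$, over all these submanifolds and all $D$, form a null subset of the simplex.

If $q$ is outside this set, each null wave at $q$ lies on a submanifold of some $\mathcal S_D$ at a point where the projection is a submersion. A smooth local section is the required family. ∎

### A.5. Proof of Corollary 4.2

**Lemma A.2.** *If $v\in\mathbb V$ and $v_j/q_j-\theta_v\cdot\mu_j$ does not depend on $j$, then $v=0$.*

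*Proof.* Since $\sum_jv_j=0$, we have $v_j=q_j\,\theta_v\cdot(\mu_j-Aq)$, and hence $Av=S_B\theta_v$. But also $Av=C\theta_v$, and $C-S_B\succ0$. So $\theta_v=0$ and $v=0$. ∎

Part (a) holds because there are no nonzero null waves.

For (b), the equality $V=V_{\rm LDA}$ makes $s_v-\theta_v\cdot(x-Aq)$ orthogonal to $\mathcal H_q$. Integrating it against $e^{it\cdot x}\,dQ$ at a zero of $\varphi_q$ gives
$$\varphi_\nu(t)\big[\varphi_v(t)+i\theta_v\cdot\nabla\varphi_q(t)\big]=0.$$

For (c), the displayed system says exactly that $\varphi_q(t)=0$. If it has no solution, apply (a). At a solution, the two terms of $\varphi_q(t)$ are nonzero and opposite, so the identity in (b) becomes
$$v_1/q_1-v_2/q_2=\theta_v\cdot(\mu_1-\mu_2)+i\,\theta_v^\top(\Sigma_1-\Sigma_2)t .$$
For $v\ne0$, its real part contradicts Lemma A.2. ∎

### A.6. Proof of Theorem 4.3

For $\zeta\in\mathbb C^d$, put
$$E_q(\zeta)=\sum_jq_je^{\zeta\cdot\mu_j},\qquad \mathcal Z_q=\{\zeta:E_q(\zeta)=0\}.$$
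Then $\varphi_q(t)$ is $E_q(it)$ times a nonvanishing factor, and
$$\int e^{\zeta\cdot x}dQ=e^{\sigma^2\zeta^\top\Xi\zeta/2}E_q(\zeta). \tag{8}$$
Affine independence gives $\nabla E_q\ne0$ on $\mathcal Z_q$, so $\mathcal Z_q$ is a complex manifold.

*Regularity.* At a real zero $t$, let $y_j=q_je^{it\cdot\mu_j}$. By affine independence, the real derivative of $t\mapsto E_q(it)$ has range $i\operatorname{span}_{\mathbb R}\{y_j\}$. This range is $\mathbb C$ unless the $y_j$ lie on one line through $0$, in which case some set of classes has mass $1/2$. Outside that case, the implicit function theorem continues $t$ to a smooth family of zeros $t(q')$.

On polynomials, the map $\pi\mapsto\mathbb E_{q'}[\pi(Z+\cdot)e^{it(q')\cdot Z}]$ is a constant-coefficient differential operator. It has no zeroth-order term and a nonzero first-order term. By induction on the degree, it maps the polynomials of degree at most $D$ onto those of degree at most $D-1$. Its kernels therefore have constant dimension and vary smoothly with $q'$. So $q$ is regular.

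*Part (a).* We have $|E_q(it)|\ge2\max_jq_j-1>0$, so Corollary 4.2(a) applies. The formula for $V_{\rm LDA}$ is the Woodbury identity for $C=\sigma^2\Xi+AV_0A^\top$.

The other two parts rest on the fact that, once real zeros exist, they generate all the complex ones.

**Lemma A.3.** *If $\max_jq_j\le1/2$, then for every $\zeta\in\mathcal Z_q$ the function $e^{\zeta\cdot x}$ lies in the $L^2(Q)$-closure of the span of the null waves.*

*Proof.* Let $\psi\in L^2(Q)$ annihilate the null waves. The function $F(\zeta)=\int e^{\zeta\cdot x}\psi\,dQ$ is entire. By Lemma A.1(i), its restriction to $\mathcal Z_q$ vanishes to infinite order at every purely imaginary point of $\mathcal Z_q$. It therefore vanishes on every connected component containing such a point. By Hahn–Banach, it remains to show that each component contains one.

The set $\mathcal Y=\{y\in(\mathbb C\setminus\{0\})^K:\sum_jy_j=0\}$ is path connected, being a complex vector space minus finitely many proper complex subspaces. By the polygon inequality, it contains a point $y^*$ with $|y_j^*|=q_j$ for all $j$.

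Given $\zeta\in\mathcal Z_q$, join $(q_je^{\zeta\cdot\mu_j})_j$ to $y^*$ by a path $y(s)$ in $\mathcal Y$. Choose continuous logarithms $\lambda_j(s)$ of $y_j(s)/q_j$ starting at $\zeta\cdot\mu_j$. By affine independence, there is a continuous path $\zeta(s)$ starting at $\zeta$ with
$$\zeta(s)\cdot(\mu_j-\mu_1)=\lambda_j(s)-\lambda_1(s)\qquad\text{for all }j.$$
This path stays in $\mathcal Z_q$. At its endpoint, $\operatorname{Re}\zeta$ is orthogonal to every $\mu_j-\mu_1$. We can therefore shrink the real part to zero without leaving $\mathcal Z_q$. ∎

*Part (b).* Let $\omega=e^{2\pi i/K}$. For $l=1,\dots,K-1$, choose $\zeta_l(q)$ in the complexification of $\Xi^{-1}A\mathbb V$, continuously in $q$, such that
$$(q_je^{\zeta_l\cdot\mu_j})_j\ \text{ is proportional to }\ (\omega^{jl})_j .$$
Affine independence makes this possible, and $\zeta_l\in\mathcal Z_q$.

Define $\mathcal I_*(q)$ as in (3), using the linear functions and the real and imaginary parts of the $e^{\zeta_l\cdot x}$. By Lemma A.3, $\mathcal I\succeq\mathcal I_*$ whenever $\max_jq_j\le1/2$.

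Suppose $v^\top\mathcal I_*v=v^\top V_{\rm LDA}^{-1}v$. Then $s_v-\theta_v\cdot(x-Aq)$ is orthogonal to every $e^{\zeta_l\cdot x}$. By (8) and its derivative at $\zeta_l$, this says that
$$\sum_j\omega^{jl}\big(v_j/q_j-\theta_v\cdot\mu_j\big)=0,\qquad l=1,\dots,K-1 .$$
The bracket is therefore constant in $j$, and Lemma A.2 gives $v=0$.

So $v^\top(\mathcal I_*-V_{\rm LDA}^{-1})v>0$ for unit $v$. This expression is lower semicontinuous in $(q,v)$, as a supremum of continuous functions minus a continuous one. It is thus bounded below by a positive constant on compact sets. Inverting proves (b).

*Part (c).* Let $\Lambda$ be the lattice generated by the $\mu_j-\mu_1$. Let $[x]$ be the point of $\mu_1+\Lambda$ nearest to $x$ in the $\Xi^{-1}$-norm, which is unique almost everywhere. Put $g_l(x)=e^{\zeta_l\cdot[x]}$.

By the choice of $\zeta_l$, the function $g_l(x)e^{-\zeta_l\cdot x}$ depends only on the $\Xi^{-1}$-orthogonal projection of $x$ onto $A\mathbb V$. It is bounded and $\Lambda$-periodic. It is therefore an $L^4(Q)$-limit of combinations of functions $e^{it\cdot x}$ with $t\cdot\Lambda\subset2\pi\mathbb Z$. For such $t$, we have $\zeta_l+it\in\mathcal Z_q$. Hölder's inequality and Lemma A.3 now place the real and imaginary parts of $g_l$ in the closure of $\mathcal H_q$.

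The vectors $(g_l(\mu_j))_j$ are proportional to $(\omega^{jl}/q_j)_j$, so they span $\{a\in\mathbb C^K:\sum_jq_ja_j=0\}$. For unit $v\in\mathbb V$, the real part $g$ of a suitable combination of the $g_l$ thus satisfies
$$g(\mu_j)=v_j/q_j,\qquad |g(x)|\le c_1e^{c_1|x|},$$
with $c_1$ independent of $v$ and $\sigma$.

We have $g(X)=v_Y/q_Y$ unless $X-\mu_Y$ has $\Xi^{-1}$-norm at least $\ell/2$. That event has probability $\exp\{-(\ell^2/8+o(1))/\sigma^2\}$. By Hölder's inequality, for every $c<\ell^2/8$,
$$\sum_j\frac{v_j^2}{q_j}\ \ge\ v^\top\mathcal Iv\ \ge\ J_\nu(g;v)=\sum_j\frac{v_j^2}{q_j}-\mathbb E\Big(g(X)-\frac{v_Y}{q_Y}\Big)^2=\sum_j\frac{v_j^2}{q_j}-O\big(e^{-c/\sigma^2}\big).$$
The inverse of the form $\sum_jv_j^2/q_j$ on $\mathbb V$ is $V_0$, which proves (c). ∎
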